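# The Exact Restricted Isometry Order for High-Order Tensor Train Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor train (TT) of order $N$ and rank $r$ can be recovered from linear measurements by Riemannian gradient descent (RGD) on its orthonormal factors, given a good initialization and a restricted isometry property (RIP). Qin, Wakin and Zhu lowered the RIP order in this guarantee from $(N+3)r$ to $4r$. For matrices the order matters little, because order $r$ with an absolute constant already suffices. One might expect the same for tensor trains, at least for local recovery.

In this paper, we show that for real tensor trains the order can be lowered to $2r$ and no further. For every $k<2r$ we construct measurements with $k$-RIP constant at most $(k/2r)^{N-1}$ under which a perfectly conditioned target lies on a circle of exact solutions. No algorithm can then guarantee recovery, however accurate its initialization. Random targets also admit such measurements with exponentially small constants. For even $k\ge r$, the threshold $(k/2r)^{N-1}$ is sharp within a factor of 60. At order $2r$, every constant below one gives local linear convergence of RGD, with a larger basin and a faster rate than previously established. The obstruction is specific to real tensors: over the complex numbers, order $r$ suffices with a constant independent of $N$.

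## 1 Introduction

Tensor trains [3] describe tensors of high order with a number of parameters that is linear in the order. Recovery guarantees for them are useful only if their assumptions also scale mildly with the order. We determine how weak the standard assumption on the measurements can be.

**Tensor train (TT) decomposition.** For $N\ge2$, we write $\mathcal X=[X_1,\dots,X_N]\in\mathbb R^{d_1\times\cdots\times d_N}$ if

$$\mathcal X(s_1,\dots,s_N)=X_1(s_1)\cdots X_N(s_N),\qquad X_i(s_i)\in\mathbb R^{r_{i-1}\times r_i},\quad r_0=r_N=1 .$$

*Bond* $i$ separates the first $i$ modes from the others. The corresponding unfolding factors into a left and a right part, $\mathcal X^{\langle i\rangle}=X^{\le i}X^{\ge i+1}$. The ranks of the unfoldings are the TT ranks, and $\operatorname{rank}(\mathcal X)$ denotes the largest of them.

Let $L(X_i)$ stack the matrices $X_i(s)$ vertically. The factors are *left-orthogonal* if $L(X_i)$ has orthonormal columns for all $i<N$. Every nonzero tensor has such factors with the $r_i$ equal to its TT ranks [4].

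**Factorization approach.** We observe $y=\mathcal A(\mathcal X^\star)\in\mathbb R^m$, where $\mathcal A$ is linear and $\operatorname{rank}(\mathcal X^\star)\le r$. We absorb the usual factor $1/\sqrt m$ into $\mathcal A$, so its RIP constant of order $k$ is

$$\delta_k=\delta_k(\mathcal A)=\sup\left\{\big|\|\mathcal A(\mathcal Z)\|_2^2-1\big|:\ \|\mathcal Z\|_F=1,\ \operatorname{rank}(\mathcal Z)\le k\right\}.$$

The method of [1, 2] minimizes $H=\frac12\|\mathcal A([X_1,\dots,X_N])-y\|_2^2$ over left-orthogonal factors by the iteration

$$L(X_i)\leftarrow\operatorname{polar}\Big(L(X_i)-\frac\mu\gamma g_i\Big)\quad(i<N),\qquad L(X_N)\leftarrow L(X_N)-\mu g_N. \tag{1}$$

Here $g_i$ is the gradient of $H$ with respect to $L(X_i)$, projected onto the tangent space of the Stiefel manifold when $i<N$. The weight is $\gamma=\overline\sigma^2$, where $\overline\sigma$ is the largest singular value of any unfolding of $\mathcal X^\star$.

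**Limitation of existing works.** Local linear convergence of (1) was obtained from the RIP of order $(N+3)r$ in [2], and of order $4r$ in [1]. Neither work gives a lower bound on the order.

The familiar observation that a difference of two rank-$r$ objects has rank $2r$ does not give one either. For matrices with $r\ge2$, Cai and Zhang [9] proved that $\delta_{2r}\le3\delta_r$ and that $\delta_r<1/3$ suffices for recovery. Moreover, a local guarantee only has to separate the target from nearby tensors, so it could need less than global uniqueness does.

### 1.1 Our contribution

For integers $2\le r\le k<2r$, define

$$q=\frac{r}{\sqrt{\lfloor k/2\rfloor\lceil k/2\rceil}}=\begin{cases}2r/k,&k\text{ even},\\ 2r/\sqrt{k^2-1},&k\text{ odd}.\end{cases} \tag{2}$$

Say that $\mathcal A$ *fails locally* if some $\mathcal X^\star$ is a non-isolated solution of $\mathcal A(\mathcal X)=\mathcal A(\mathcal X^\star)$ within the tensors of rank at most $r$. Let $\delta^\star(N,r,k)$ be the infimum of $\delta_k(\mathcal A)$ over all mode sizes and all real operators that fail locally.

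**Theorem 1** (summary). *For $N\ge2$ and $2\le r\le k<2r$,*

$$\frac1{60}\,q^{-(N-1)}\ \le\ \delta^\star(N,r,k)\ \le\ \Big(\frac k{2r}\Big)^{N-1}. \tag{3}$$

*If $\delta_k$ is at most half the left side, or if $\delta_{2r}<1$, then RGD converges locally at a linear rate for every nonzero target of rank at most $r$.*

Thus $2r$ is exactly the smallest order at which a constant independent of $N$ suffices. At any smaller order, even a constant that decays polynomially in $N$ is insufficient.

For even $k$, the two sides of (3) differ by a factor of 60. For odd $k$, there is a further gap of $(1-k^{-2})^{-(N-1)/2}$, which we do not close.

Two further results describe the scope of the obstruction. It occurs at random targets with any interior mode size $d\ge2$ (Corollary 2). It disappears for complex tensors with bounded condition number (Theorem 5).

### 1.2 Related work

For matrices, $\delta_{2r}<1$ implies uniqueness [8]. The sharp tradeoff between RIP order and RIP constant for nuclear norm minimization was found in [9, 10, 11], and a recent work [12] treats the rank-restricted LASSO. At orders $k\ge r$, these thresholds are bounded below by an absolute constant.

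The RIP for tensor formats was established for subgaussian measurements in [5]. Local guarantees at order $2r$ are known for methods that iterate on the fixed-rank manifold, in both the TT format [6] and the Tucker format [7]. The sufficiency of order $2r$ for (1) is therefore natural. Our main contributions are its necessity and the threshold below it, for which we know of no earlier bounds.

The construction borrows three ingredients from quantum information:

- The observable $J\otimes J$, with $J$ a quarter turn of the plane, vanishes on real product states [13].
- Two-qubit entanglement scales by determinants under local filtering [14].
- Low Schmidt rank limits the overlap with a maximally entangled state [15].

We combine them into a determinant that contracts at every bond. The converse uses Maurey-type random sparsification and a comparison of RIP orders in the spirit of [9]. The convergence proof follows the regularity framework of [1].

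**Table 1.** Guarantees for (1). The last two columns omit constant factors.

| Result | RIP order | RIP constant | Squared initial radius | Iterations per digit |
|---|---|---|---|---|
| [2] | $(N+3)r$ | small, fixed | $\underline\sigma^2/(N^3r)$ | $N^2r\kappa^2$ |
| [1] | $4r$ | fixed, below 1 | $\underline\sigma^2/(N^3r)$ | $N^2r\kappa^2$ |
| Theorem 4 | $2r$ | fixed, below 1 | $\underline\sigma^2/N^2$ | $N\kappa^2$ |
| Theorems 3, 4 | $r\le k<2r$ | $q^{-(N-1)}/120$ | $\underline\sigma^2/N^2$ | $N\kappa^2$ |
| Corollary 1 | $k<2r$ | $(k/2r)^{N-1}$ | none possible | no convergence |
| Theorem 5 (complex) | $r$ | $(12r\kappa^2)^{-2}$ | $\underline\sigma^2/N^2$ | $N\kappa^2$ |

**Notation.** We write $\underline\sigma$ for the smallest nonzero singular value of any unfolding of $\mathcal X^\star$, and set $\kappa=\overline\sigma/\underline\sigma$ and $\overline d=\max_i d_i$. Column and row spaces are denoted by $\operatorname{col}$ and $\operatorname{row}$. If $P$ acts on the first few modes, then $P\otimes I$ acts as the identity on the remaining ones. A factor $X_i$ is identified with $L(X_i)$ in norms and inner products.

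## 2 Lower Bound on the RIP Order

In this section, we construct measurements that are almost isometric at every order below $2r$ but do not identify the target locally.

### 2.1 A circle of exact solutions

Let $\mathcal X^\star=[X_1^\star,\dots,X_N^\star]$ have unit norm and left-orthogonal factors with $r_1=\dots=r_{N-1}=r$.

**Definition 1** (injectivity constants). For $2\le i\le N$, let

$$\eta_i=r\,\lambda_{\min}\Big(\sum_s\operatorname{vec}(X_i^\star(s))\operatorname{vec}(X_i^\star(s))^\top\Big).$$

The matrix in parentheses has size $rr_i$ and trace $r_i$, so $0\le\eta_i\le1$. We have $\eta_i>0$ exactly when the slices of $X_i^\star$ span $\mathbb R^{r\times r_i}$. This is the usual injectivity condition for matrix product states [16].

**Theorem 2.** *Suppose that $d_1,d_N\ge2r$. There are a linear operator $\mathcal A$ and tensors $\mathcal X_\theta$, $\theta\in\mathbb R$, with the following properties.*

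1. *The $\mathcal X_\theta$ have left-orthogonal factors that depend smoothly on $\theta$ and equal those of $\mathcal X^\star$ at $\theta=0$. Their unfoldings have the same singular values as those of $\mathcal X^\star$.*
2. *For all $\theta$, we have $\mathcal A(\mathcal X_\theta)=\mathcal A(\mathcal X^\star)$ and $\|\mathcal X_\theta-\mathcal X^\star\|_F=\sqrt2\,|\sin\theta|$.*
3. *For every $k<2r$,*

$$\delta_k(\mathcal A)\le\prod_{i=2}^N\tau_i,\qquad \tau_i=1-\eta_i\Big(1-\frac k{2r}\Big). \tag{4}$$

The proof is given in Appendix B. The construction attaches a two-dimensional label to each end of the train. The operator distorts the norm of a tensor only if that tensor both entangles the two labels and overlaps with the target between them. Doing both without loss takes rank $2r$. A tensor of smaller rank loses a factor $\tau_i$ at each bond.

Every $\mathcal X_\theta$ is a global minimizer of $H$ and a fixed point of (1). The failure is not particular to RGD. For small $\theta$, the targets $\mathcal X^\star$ and $\mathcal X_\theta$ have the same measurements and the same singular values, and a single initialization is arbitrarily close to both.

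### 2.2 Perfectly conditioned and random targets

**Corollary 1.** *For every $N\ge2$ and $r\ge2$, there is a target with all TT ranks equal to $r$ and $\kappa=1$ for which Theorem 2 gives $\delta_k\le(k/2r)^{N-1}$ for all $k<2r$.*

*Proof.* Take $d_1=d_N=2r$ and $d_i=r^2$ otherwise. For $s,a,b\in\{1,\dots,r\}$, set

$$X_1^\star(s)=e_s^\top,\qquad X_i^\star((a,b))=\frac{e_ae_b^\top}{\sqrt r}\quad(1<i<N),\qquad X_N^\star(s)=\frac{e_s}{\sqrt r}.$$

Set the remaining end slices to zero. These factors are left-orthogonal, and every $\eta_i$ equals 1. Each right part has row Gram matrix $I_r/r$, so each unfolding has $r$ singular values equal to $r^{-1/2}$. ∎

This proves the upper bound in (3). In particular, the condition $\delta_{2r-1}\le\delta$ is insufficient once $N\ge1+2r\log(1/\delta)$.

**Corollary 2.** *Fix $d\ge2$, $r\ge2$ and $k<2r$. Let $d_1=d_N=2r$ and $d_i=d$ otherwise. Draw $L(X_1^\star),\dots,L(X_N^\star)$ independently and uniformly from the matrices with orthonormal columns. There is $c=c(d,r,k)>0$ such that, with probability tending to one as $N\to\infty$, properties 1 and 2 of Theorem 2 hold for an operator with $\delta_k\le e^{-cN}$. Any $c<\log(2r/k)$ is admissible when $d$ is large enough.*

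The proof is also in Appendix B. For even $k\ge r$, random targets therefore approach the worst possible exponent as $d$ grows.

**Number of measurements.** The operator $\mathcal A$ of Theorem 2 maps the tensor space to itself, but it can be compressed. We use the following known bound (see [5] and [1, Theorem 3]). An operator $\mathcal G$ with independent $\mathcal N(0,1/m)$ entries has $\delta_{4r}(\mathcal G)\le\epsilon$ with probability at least $1/2$ when $m\ge C\epsilon^{-2}N\overline d r^2\log(Nr)$, for an absolute constant $C$.

Appendix B shows that $\mathcal A$ increases the rank by at most $2r$. Hence

$$\delta_k(\mathcal G\mathcal A)\le\delta_k(\mathcal A)+2\epsilon\qquad(k<2r),$$

and $\mathcal G\mathcal A$ retains the circle of solutions. For a fixed RIP constant, the failure thus occurs with the usual number of measurements.

## 3 Matching Recovery Guarantees

In this section, we show that recovery becomes possible just below the threshold of Section 2, and that RGD achieves it locally.

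### 3.1 Isometry on differences

**Theorem 3.** *Let $2\le r\le k<2r$. If $\mathcal X$ and $\mathcal X^\star$ have rank at most $r$, then*

$$\Big|\|\mathcal A(\mathcal X-\mathcal X^\star)\|_2^2-\|\mathcal X-\mathcal X^\star\|_F^2\Big|\le60\,q^{N-1}\delta_k\,\|\mathcal X-\mathcal X^\star\|_F^2 .$$

The proof is given in Appendix C. If $\delta_k<q^{-(N-1)}/60$, then $\mathcal A$ is injective on all tensors of rank at most $r$. This proves the lower bound in (3). For even $k$, it also shows that local and global identifiability have the same threshold up to an absolute constant.

Comparing $\delta_{2r}$ with $\delta_k$ one bond at a time, as in Lemma 3 below, would lose a factor of at least $3^{N-1}$ at $k=r$. For even $r$, the correct factor is $2^{N-1}$. To obtain it, we use the structure of a difference of two trains as well as its rank.

### 3.2 Convergence analysis

Let $\mathcal X^\star\ne0$ have left-orthogonal factors whose sizes are its TT ranks, and run (1) with these sizes. As in [1], set

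$$\Delta_i(s)=X_i(s)-R_{i-1}^\top X_i^\star(s)R_i,\qquad \operatorname{dist}^2=\gamma\sum_{i<N}\|\Delta_i\|_F^2+\|\Delta_N\|_F^2 .$$

Here $R_0=R_N=1$, and the other $R_i$ are orthogonal matrices chosen to minimize $\operatorname{dist}^2$.

**Definition 2** (Riemannian regularity condition [1]). The loss $H$ satisfies $\mathrm{RRC}(a_1,a_2,a_3)$ if $\operatorname{dist}^2\le a_1$ implies

$$\sum_{i=1}^N\langle\Delta_i,g_i\rangle\ge a_2\operatorname{dist}^2+a_3\Big(\frac1\gamma\sum_{i<N}\|g_i\|_F^2+\|g_N\|_F^2\Big).$$

Call $\xi=(\xi_1,\dots,\xi_N)$ *horizontal* if $L(X_i^\star)^\top L(\xi_i)=0$ for all $i<N$. The tangent space at $\mathcal X^\star$ is [4]

$$\mathbb T=\Big\{\sum_i[X_1^\star,\dots,\xi_i,\dots,X_N^\star]:\ \xi\text{ horizontal}\Big\}.$$

**Theorem 4.** *Suppose that $\operatorname{rank}(\mathcal X^\star)\le r$, that $\delta_r\le1$, and that for some $\lambda\in(0,1]$,*

$$\|\mathcal A(\mathcal Y)\|_2^2\ge\lambda\|\mathcal Y\|_F^2\qquad\text{for all }\mathcal Y\in\mathbb T. \tag{5}$$

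*Then $H$ satisfies $\mathrm{RRC}(a_1,a_2,a_3)$ with*

$$a_1=\frac{\lambda\underline\sigma^2}{64N^2},\qquad a_2=\frac\lambda{8\kappa^2},\qquad a_3=\frac1{16N}.$$

*If $\operatorname{dist}_0^2\le a_1$ and $0<\mu\le1/(8N)$, then the iterates of (1) satisfy*

$$\operatorname{dist}_{t+1}^2\le\Big(1-\frac{\mu\lambda}{4\kappa^2}\Big)\operatorname{dist}_t^2 .$$

The proof is given in Appendix D. Every element of $\mathbb T$ is a limit of scaled differences of tensors of rank at most $r$. Hence (5) holds with $\lambda=1-\delta_{2r}$ when $\delta_{2r}<1$. By Theorem 3, it holds with $\lambda=1/2$ when $\delta_k\le q^{-(N-1)}/120$. This completes Theorem 1.

We do not use the restricted correlated gradient bound of [1, Theorem 4]. Its proof identifies a rank-restricted norm of $\mathcal A^*\mathcal A(\mathcal X-\mathcal X^\star)$ with the full Frobenius norm, and these can be very different. For Gaussian $\mathcal A$, the squared full norm has mean

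$$\Big(1+\frac{d_1\cdots d_N+1}{m}\Big)\|\mathcal X-\mathcal X^\star\|_F^2 .$$

Theorem 4 establishes local convergence for TT sensing without that step.

### 3.3 Complex tensor trains

For complex tensors, we use conjugate transposes, unitary rotations, and gradients with respect to $\operatorname{Re}\langle\cdot,\cdot\rangle$. The operator $\mathcal A$ is complex linear, and the supremum defining $\delta_k$ runs over complex tensors.

**Theorem 5.** *Let $\mathcal X^\star\ne0$ be complex with rank at most $r$. If $\delta_r\le(12r\kappa^2)^{-2}$, then (5) and the conclusions of Theorem 4 hold with $\lambda=1/2$.*

The proof is given in Appendix E. For perfectly conditioned targets and RIP order $r$, the constant $1/(144r^2)$ therefore suffices over $\mathbb C$ for every $N$. Over $\mathbb R$, the constant $2^{-(N-1)}$ does not suffice.

## 4 Conclusion

The RIP order $4r$ in the factorization approach to real TT sensing can be reduced to $2r$. Any further reduction requires an exponentially small constant, whatever the algorithm and however accurate the initialization. We determined this constant up to an absolute factor at all even orders between $r$ and $2r$. The exact exponent at odd orders remains open, as does the best dependence on $r$ and $\kappa$ in the complex case.

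## Appendix A: Technical tools used in the proofs

Let $\mathcal E(\mathcal Z,\mathcal W)=\langle\mathcal A\mathcal Z,\mathcal A\mathcal W\rangle-\langle\mathcal Z,\mathcal W\rangle$.

If $\mathcal Z$ has rank at most $s$ at bond $j$, an SVD of $\mathcal Z^{\langle j\rangle}$ gives an orthogonal sum $\mathcal Z=\mathcal Z_1+\dots+\mathcal Z_s$, padded with zeros if needed. For a set $S$ of indices, write $\mathcal Z_S=\sum_{l\in S}\mathcal Z_l$.

**Lemma 1.** *We have $\operatorname{col}\mathcal Z_S^{\langle i\rangle}\subseteq\operatorname{col}\mathcal Z^{\langle i\rangle}$ for $i\le j$, and $\operatorname{row}\mathcal Z_S^{\langle i\rangle}\subseteq\operatorname{row}\mathcal Z^{\langle i\rangle}$ for $i\ge j$. In particular, passing from $\mathcal Z$ to $\mathcal Z_S$ increases no TT rank.*

*Proof.* The matrix $\mathcal Z_S^{\langle j\rangle}$ equals $\mathcal Z^{\langle j\rangle}$ multiplied on the right by a projection. So $\mathcal Z_S$ is obtained by a linear map on modes $j+1,\dots,N$, which gives the first inclusion. It is also obtained by a projection on the left, which gives the second. ∎

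**Lemma 2** (random rank reduction). *Let $\mathcal Z$ have rank at most $r$ on an interval $F$ of bonds, and let $1\le h\le r$. There is a random tensor $\widetilde{\mathcal Z}$ with rank at most $h$ on $F$ such that*

$$\mathbb E\widetilde{\mathcal Z}=\mathcal Z,\qquad\mathbb E\|\widetilde{\mathcal Z}\|_F^2=(r/h)^{|F|}\|\mathcal Z\|_F^2 .$$

*Its column spaces to the left of $F$ and its row spaces to the right of $F$ are contained in those of $\mathcal Z$.*

*Proof.* At one bond, replace $\mathcal Z$ by $(r/h)\mathcal Z_S$, where $S$ is a uniform $h$-subset of $\{1,\dots,r\}$. This preserves the mean and multiplies the expected squared norm by $r/h$. Repeat at each bond of $F$, using an SVD of the current tensor. Lemma 1 preserves the earlier rank bounds and gives the inclusions. ∎

**Lemma 3.** *Let $2\le k<2r$ and $p=1+2(2r-k)/(k-1)$. If $\mathcal Z$ has rank at most $2r$ at $n$ bonds and at most $k$ at all others, then $|\mathcal E(\mathcal Z,\mathcal Z)|\le p^n\delta_k\|\mathcal Z\|_F^2$.*

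*Proof.* We use induction on $n$. The case $n=0$ is the definition of $\delta_k$. Otherwise, split $\mathcal Z$ into $s=2r$ terms at one of the $n$ bonds. For a uniform $k$-subset $S$,

$$\mathcal E(\mathcal Z,\mathcal Z)=\frac{s(s-1)}{k(k-1)}\,\mathbb E\,\mathcal E(\mathcal Z_S,\mathcal Z_S)-\frac{s-k}{k-1}\sum_l\mathcal E(\mathcal Z_l,\mathcal Z_l).$$

By Lemma 1, the induction hypothesis applies to every $\mathcal Z_S$ and $\mathcal Z_l$. Since $\mathbb E\|\mathcal Z_S\|_F^2=(k/s)\|\mathcal Z\|_F^2$, the bound grows by the factor $\frac{s-1}{k-1}+\frac{s-k}{k-1}=p$. ∎

**Lemma 4.** *Let the $X_i^\star$ be left-orthogonal, let $\xi$ be horizontal, and let the $X_i$ be any factors of compatible sizes. Then the tensors*

$$\mathcal Y_i=[X_1^\star,\dots,X_{i-1}^\star,\xi_i,X_{i+1},\dots,X_N]$$

*are mutually orthogonal. If $X_i=X_i^\star$ for all $i$ and the $r_i$ are the TT ranks of $\mathcal X^\star$, then*

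$$\Big\|\sum_i\mathcal Y_i\Big\|_F^2\ge\underline\sigma^2\sum_{i<N}\|\xi_i\|_F^2+\|\xi_N\|_F^2. \tag{6}$$

*Proof.* For $i<j$, the columns of $\mathcal Y_j^{\langle i\rangle}$ lie in $\operatorname{col}X^{\star\le i}$, whereas

$$(X^{\star\le i})^\top\mathcal Y_i^{\langle i\rangle}=L(X_i^\star)^\top L(\xi_i)X^{\ge i+1}=0 .$$

This proves orthogonality. For (6), left-orthogonality gives $\|\mathcal Y_i\|_F=\|L(\xi_i)X^{\star\ge i+1}\|_F\ge\underline\sigma\|\xi_i\|_F$ for $i<N$, and $\|\mathcal Y_N\|_F=\|\xi_N\|_F$. ∎

## Appendix B: Proof of Theorem 2 and Corollary 2

**Construction.** Put $X_1^{(1)}=X_1^\star$. Since $d_1\ge2r$, we can choose $X_1^{(2)}$ so that $[L(X_1^{(1)})\ \ L(X_1^{(2)})]$ has orthonormal columns.

Regard the last factor as the $r\times d_N$ matrix $B_1$ with columns $X_N^\star(s)$. Since $d_N\ge2r$, there is a matrix $B_2$ with

$$B_2B_2^\top=B_1B_1^\top,\qquad B_2B_1^\top=0. \tag{7}$$

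For $a,b\in\{1,2\}$, let $\mathcal X_{ab}=[X_1^{(a)},X_2^\star,\dots,X_{N-1}^\star,B_b]$. Let $W_i^{(a)}$ be its left part at bond $i$, and put $W_i=[W_i^{(1)}\ \ W_i^{(2)}]$.

For $2\le i<N$, the rows of $W_i$ with $s_i=s$ form the matrix $W_{i-1}(I_2\otimes X_i^\star(s))$. By induction, $W_i^\top W_i=I_{2r}$. Together with (7), this shows that the four tensors $\mathcal X_{ab}$ are orthonormal.

Let $V$ be the isometry $e_a\otimes e_b\mapsto\mathcal X_{ab}$, and define

$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad \mathcal F=V(J\otimes J)V^\top,\qquad\mathcal A=(I+\mathcal F)^{1/2}.$$

The matrix $J\otimes J$ is symmetric with eigenvalues $\pm1$, so the square root exists. The range of $\mathcal A-I$ lies in the range of $V$. The unfoldings of tensors in that range have their columns in $\operatorname{col}W_i$. Thus $\mathcal A$ increases the rank by at most $2r$.

**The circle.** Let $u=(\cos\theta,\sin\theta)^\top$ and $\mathcal X_\theta=V(u\otimes u)$. This tensor has first factor $u_1X_1^{(1)}+u_2X_1^{(2)}$, last factor $u_1B_1+u_2B_2$, and the original interior factors. The first factor is orthonormal, and the last has row Gram matrix $B_1B_1^\top$. This proves property 1.

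Next,

$$(I+J\otimes J)(u\otimes u)=u\otimes u+Ju\otimes Ju=e_1\otimes e_1+e_2\otimes e_2$$

does not depend on $\theta$. So $\mathcal X_\theta-\mathcal X^\star\in\ker(I+\mathcal F)=\ker\mathcal A$. Also $\langle\mathcal X_\theta,\mathcal X^\star\rangle=\cos^2\theta$. This proves property 2.

**Contraction of the determinant.** For $2\le i\le N$ and $G\in\mathbb R^{2r\times2r}$, define

$$\mathcal T_i(G)=\sum_s(I_2\otimes X_i^\star(s))^\top G\,(I_2\otimes X_i^\star(s)).$$

We have $\mathcal T_i(I)=I$. For $i=N$, this uses $\|\mathcal X^\star\|_F=1$.

**Lemma 5.** *Suppose that $\operatorname{rank}G\le k$ and $0\preceq G\preceq Q\otimes I_r$ for a positive semidefinite $2\times2$ matrix $Q$. Then there is $Q'\succeq0$ with*

$$\mathcal T_i(G)\preceq Q'\otimes I_{r_i},\qquad\sqrt{\det Q'}\le\tau_i\sqrt{\det Q}.$$

*Proof.* Write $G=(Q^{1/2}\otimes I)M(Q^{1/2}\otimes I)$ with $0\preceq M\preceq I$ and $\operatorname{rank}M\le k$. If $Q$ is singular, define $M$ using the pseudoinverse of $Q^{1/2}$. In either case $\operatorname{tr}M\le k$.

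By Definition 1, there are matrices $K_l$ such that

$$\sum_s\operatorname{vec}(X_i^\star(s))\operatorname{vec}(X_i^\star(s))^\top=\frac{\eta_i}rI+\sum_l\operatorname{vec}(K_l)\operatorname{vec}(K_l)^\top .$$

The map $\mathcal T_i$ depends linearly on the left side. Let $\overline M$ be the $2\times2$ matrix of traces of the $r\times r$ blocks of $M$. Then

$$\mathcal T_i(M)=\frac{\eta_i}r\,\overline M\otimes I_{r_i}+\sum_l(I_2\otimes K_l)^\top M(I_2\otimes K_l).$$

The same identity with $I$ in place of $M$ gives $\sum_lK_l^\top K_l=(1-\eta_i)I$. Since $M\preceq I$, it follows that

$$\mathcal T_i(M)\preceq T\otimes I_{r_i},\qquad T=\frac{\eta_i}r\overline M+(1-\eta_i)I_2\succeq0 .$$

By the arithmetic–geometric mean inequality, $\sqrt{\det T}\le\frac12\operatorname{tr}T\le\tau_i$. The map $\mathcal T_i$ commutes with multiplication by $Q^{1/2}\otimes I$ on either side, so we may take $Q'=Q^{1/2}TQ^{1/2}$. ∎

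**Upper bound on the RIP constant.** Let $\operatorname{rank}(\mathcal Z)\le k$. For $i<N$, let $P_i$ be the orthogonal projection onto $\operatorname{col}\mathcal Z^{\langle i\rangle}$, and put $G_i=W_i^\top P_iW_i$. Each $G_i$ is positive semidefinite with rank at most $k$, and $G_1\preceq I_2\otimes I_r$.

For $2\le i<N$, the projection $P_{i-1}\otimes I$ fixes the columns of $\mathcal Z^{\langle i\rangle}$. Therefore $P_i\preceq P_{i-1}\otimes I$, which gives $G_i\preceq\mathcal T_i(G_{i-1})$. Applying Lemma 5 for $i=2,\dots,N$, starting from $Q=I_2$, shows that the $2\times2$ matrix $\Gamma=\mathcal T_N(G_{N-1})$ satisfies

$$\sqrt{\det\Gamma}\le\prod_{i=2}^N\tau_i. \tag{8}$$

Let $P=P_{N-1}\otimes I$. By (7), $V^\top PV=\Gamma\otimes I_2$. Hence $PV=U(\Gamma^{1/2}\otimes I_2)$ for a partial isometry $U$. Every $2\times2$ matrix $S$ satisfies $SJS^\top=(\det S)J$, so

$$P\mathcal FP=\sqrt{\det\Gamma}\;U(J\otimes J)U^\top .$$

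Since $P\mathcal Z=\mathcal Z$, we obtain

$$\big|\|\mathcal A\mathcal Z\|_2^2-\|\mathcal Z\|_F^2\big|=|\langle\mathcal Z,P\mathcal FP\mathcal Z\rangle|\le\sqrt{\det\Gamma}\,\|\mathcal Z\|_F^2 .$$

Together with (8), this proves (4). ∎

**Proof of Corollary 2.** Let $\ell=\lceil\log_dr\rceil$. Merge the interior factors in groups of $2\ell$, allowing one shorter group. Merging preserves left-orthogonality and does not increase the rank of any tensor. The circle changes only the two end factors. We may therefore apply Theorem 2 to the merged train.

We claim that a full group has $\eta>0$ almost surely. Index the basis of $\mathbb R^r$ from zero, and put

$$D(s)=\sum_{a\ge0:\ da+s<r}e_{da+s}e_a^\top,\qquad 0\le s<d .$$

If $s_1,\dots,s_\ell$ are the base-$d$ digits of $a<r$, starting from the least significant, then $D(s_1)\cdots D(s_\ell)=e_ae_0^\top$. Thus $\ell$ factors with slices $D(s)$, followed by $\ell$ factors with slices $D(s)^\top$, produce every $e_ae_b^\top$.

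A small perturbation preserves this spanning property and gives all left unfoldings full column rank. Successive QR decompositions then make the factors orthonormal, changing the merged slices only by a common invertible right factor. So the determinant of the matrix in Definition 1 is not identically zero on the product of Stiefel manifolds. That product is connected and real analytic, and the determinant is a polynomial. This proves the claim.

The values $-\log\tau$ for the full groups are therefore independent, identically distributed, bounded and almost surely positive. The remaining factors in (4) are at most one. The law of large numbers gives the first assertion.

For the second assertion, do not merge. An interior factor has the law of $G(G^\top G)^{-1/2}$, where $G\in\mathbb R^{rd\times r}$ is standard Gaussian. As $d\to\infty$,

$$\frac{G^\top G}{rd}\to I_r,\qquad\frac1d\sum_s\operatorname{vec}(G(s))\operatorname{vec}(G(s))^\top\to I_{r^2}$$

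in probability. Hence $\eta_i\to1$ in probability, and bounded convergence gives $\mathbb E[-\log\tau_i]\to\log(2r/k)$. The law of large numbers again completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Orthogonal expansion.** Represent both tensors with all $r_i\le r$, and take the factors of $\mathcal X^\star$ to be left-orthogonal. Put $K_0=K_N=1$ and $K_i=(X^{\star\le i})^\top X^{\le i}$ for $0<i<N$. Define

$$\xi_i(s)=K_{i-1}X_i(s)-X_i^\star(s)K_i .$$

For $i<N$ we have $K_i=\sum_sX_i^\star(s)^\top K_{i-1}X_i(s)$, so $\xi$ is horizontal. The tensors $\mathcal Y_i$ of Lemma 4 are therefore orthogonal. Their sum telescopes to $\mathcal Y=\mathcal X-\mathcal X^\star$.

Since $q>1$, there is a least integer $\ell\ge1$ with $q^\ell\ge2$. Divide the modes into consecutive blocks $\Lambda$ of length $\ell$, the last of which may be shorter. Put $\mathcal Y_\Lambda=\sum_{i\in\Lambda}\mathcal Y_i$. Separating the terms with $i>j$ from those with $i\le j$ gives

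$$\mathcal Y_\Lambda^{\langle j\rangle}=X^{\star\le j}B+CX^{\ge j+1}, \tag{9}$$

where $B$ has at most $r$ rows and $C$ has at most $r$ columns. The first term is absent if $j\ge\max\Lambda$, and the second is absent if $j<\min\Lambda$. So $\mathcal Y_\Lambda$ has rank at most $2r$ at the bonds inside $\Lambda$, and at most $r$ elsewhere.

We will use

$$p^n\le16q^n\qquad\text{for }0\le n\le2(\ell-1). \tag{10}$$

This is trivial if $\ell=1$. If $\ell\ge2$, then $k\ge3$, because $k=2$ forces $r=q=2$. In that case

$$p\le1+3(2r/k-1)\le1+3(q-1)\le q^3 .$$

Then (10) follows from $q^{2n}\le q^{4(\ell-1)}<16$.

**Upper bound on the cross terms.** Let $\Lambda$ precede $\Lambda'$, and let $F$ consist of the bonds $\max\Lambda,\dots,\min\Lambda'-1$. Apply Lemma 2 on $F$ to $\mathcal Y_\Lambda$ with $h=\lfloor k/2\rfloor$. Independently, apply it to $\mathcal Y_{\Lambda'}$ with $h=\lceil k/2\rceil$.

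By (9) and the inclusions in Lemma 2, every linear combination of $\widetilde{\mathcal Y}_\Lambda$ and $\widetilde{\mathcal Y}_{\Lambda'}$ has the following ranks at bond $j$.

- For $j<\min\Lambda$, its columns lie in $\operatorname{col}X^{\star\le j}$, so the rank is at most $r\le k$.
- Inside $\Lambda$, its columns lie in $\operatorname{col}[X^{\star\le j}\ \ C]$, so the rank is at most $2r$.
- On $F$, the rank is at most $\lfloor k/2\rfloor+\lceil k/2\rceil=k$.
- By the same argument with row spaces, the rank is at most $2r$ inside $\Lambda'$, and at most $r$ for $j\ge\max\Lambda'$.

Thus Lemma 3 applies on their whole span, with $n=|\Lambda|+|\Lambda'|-2$. Since $\mathcal E$ is a symmetric bilinear form, its operator norm on that span is at most $p^n\delta_k$. Taking expectations and using independence and the Cauchy–Schwarz inequality,

$$|\mathcal E(\mathcal Y_\Lambda,\mathcal Y_{\Lambda'})|\le p^n\delta_k\,\mathbb E\|\widetilde{\mathcal Y}_\Lambda\|_F\,\mathbb E\|\widetilde{\mathcal Y}_{\Lambda'}\|_F\le p^nq^{|F|}\delta_k\|\mathcal Y_\Lambda\|_F\|\mathcal Y_{\Lambda'}\|_F .$$

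Now $n+|F|=\max\Lambda'-\min\Lambda$, so (10) gives

$$|\mathcal E(\mathcal Y_\Lambda,\mathcal Y_{\Lambda'})|\le16\,q^{\max\Lambda'-\min\Lambda}\,\delta_k\|\mathcal Y_\Lambda\|_F\|\mathcal Y_{\Lambda'}\|_F. \tag{11}$$

Lemma 3 and (10) show directly that (11) also holds when $\Lambda=\Lambda'$.

**Summation.** Put $x_\Lambda=q^{1-\min\Lambda}$ and $z_\Lambda=q^{\max\Lambda-N}$. The power of $q$ in (11) equals $q^{N-1}x_\Lambda z_{\Lambda'}$. Since $q^\ell\ge2$, we have $\sum x_\Lambda^2\le4/3$. Allowing for a short last block, we also have $\sum z_\Lambda^2\le1+4/3$. Orthogonality of the blocks now yields

$$\begin{aligned}|\mathcal E(\mathcal Y,\mathcal Y)|&\le32\,q^{N-1}\delta_k\Big(\sum_\Lambda x_\Lambda\|\mathcal Y_\Lambda\|_F\Big)\Big(\sum_\Lambda z_\Lambda\|\mathcal Y_\Lambda\|_F\Big)\\&\le\frac{32\sqrt{28}}3\,q^{N-1}\delta_k\|\mathcal Y\|_F^2\le60\,q^{N-1}\delta_k\|\mathcal Y\|_F^2 .\qquad∎\end{aligned}$$

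## Appendix D: Proof of Theorem 4

The statement is invariant under a common scaling of the target and the last factor, so we assume $\overline\sigma=\gamma=1$. Replace the target factors by their optimal rotation, so that $\Delta_i=X_i-X_i^\star$.

For a tuple $\xi$, write $\|\xi\|^2=\sum_i\|\xi_i\|_F^2$ and $|\xi|_1=\sum_i\|\xi_i\|_F$. Put $\rho=\|\Delta\|=\operatorname{dist}$ and $u=|\Delta|_1$. The assumption $\rho^2\le a_1$ gives

$$N\rho\le\frac{\sqrt\lambda}{8\kappa},\qquad u\le\sqrt N\rho<0.09. \tag{12}$$

Let $\mathcal D\xi=\sum_i[X_1,\dots,\xi_i,\dots,X_N]$. Let $\mathcal P$ project the first $N-1$ components of a tuple onto the Stiefel tangent spaces at the $X_i$. Define $\mathcal D_\star$ and $\mathcal P_\star$ in the same way at the target.

**Upper bounds on the remainders.** Replace a nonempty set $S$ of target factors by arbitrary factors $B_i$. The resulting tensor has rank at most $r$ and norm at most $\prod_{i\in S}\|B_i\|_F$. Indeed, its left part up to $\max S$ has Frobenius norm at most this product, and the remaining right part has spectral norm at most one. Since $\delta_r\le1$, applying $\mathcal A$ costs a factor of at most $\sqrt2$.

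Expanding $X_i=X_i^\star+\Delta_i$ and using (12), we obtain

$$\begin{aligned}\max\{\|\mathcal A\mathcal D\xi\|_2,\|\mathcal A\mathcal D_\star\xi\|_2\}&\le\sqrt2\,e^u|\xi|_1\le2|\xi|_1,\\ \|\mathcal A(\mathcal D-\mathcal D_\star)\Delta\|_2&\le\sqrt2\,(e^u-1)u\le\tfrac32N\rho^2,\\ \|\mathcal A(\mathcal X-\mathcal X^\star-\mathcal D_\star\Delta)\|_2&\le\sqrt2\,(e^u-1-u)\le\tfrac34N\rho^2 .\end{aligned} \tag{13}$$

For two points $G,G'$ of a Stiefel manifold, the normal component of $G-G'$ at $G$ is $\frac12G(G-G')^\top(G-G')$. Hence

$$|\Delta-\mathcal P\Delta|_1\le\rho^2/2,\qquad|\Delta-\mathcal P_\star\Delta|_1\le\rho^2/2. \tag{14}$$

**Lower bound on the residual.** Let $\xi=\mathcal P_\star\Delta$. For skew-symmetric $\Omega_i$ with $\Omega_0=\Omega_N=0$, the tuple

$$\zeta_i(s)=X_i^\star(s)\Omega_i-\Omega_{i-1}X_i^\star(s)$$

is tangent to the set of rotated target factors. It satisfies $\mathcal D_\star\zeta=0$ and $\mathcal P_\star\zeta=\zeta$. Optimality of the rotation gives $\langle\xi,\zeta\rangle=\langle\Delta,\zeta\rangle=0$.

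Choose recursively

$$\Omega_i=\sum_sX_i^\star(s)^\top\Omega_{i-1}X_i^\star(s)-L(X_i^\star)^\top L(\xi_i),\qquad 1\le i<N .$$

These matrices are skew-symmetric and make $\xi+\zeta$ horizontal. By (5), (6) and (14),

$$\|\mathcal A\mathcal D_\star\xi\|_2\ge\frac{\sqrt\lambda}\kappa\|\xi+\zeta\|\ge\frac{\sqrt\lambda}\kappa\|\xi\|\ge\frac{\sqrt\lambda}\kappa\rho-\frac{\rho^2}2 .$$

Let $v=\mathcal A(\mathcal X-\mathcal X^\star)$. Using (12)–(14) and $N\ge2$,

$$\|v\|_2\ge\frac{\sqrt\lambda}\kappa\rho-\Big(\frac32+\frac{3N}4\Big)\rho^2\ge\frac{13\sqrt\lambda}{16\kappa}\rho\ge\frac{13}2N\rho^2. \tag{15}$$

**Lower bound on the cross term.** Put $w=\mathcal A\mathcal D\mathcal P\Delta$. By (13)–(15),

$$\|w-v\|_2\le\rho^2+\tfrac94N\rho^2\le\tfrac{11}4N\rho^2\le\tfrac12\|v\|_2 .$$

The Riemannian gradient $g$ satisfies $\langle g,\xi'\rangle=\langle v,\mathcal A\mathcal D\mathcal P\xi'\rangle$ for every tuple $\xi'$. Thus $\|g\|\le2\sqrt N\|v\|_2$, and

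$$\langle g,\Delta\rangle=\langle v,w\rangle\ge\frac12\|v\|_2^2\ge\frac\lambda{8\kappa^2}\rho^2+\frac1{16N}\|g\|^2 .$$

This is the claimed regularity condition.

**Contraction.** After a tangent step from a Stiefel point, all singular values are at least one. The polar factor is then the projection onto the convex unit ball of the spectral norm. Taking it therefore does not increase the distance to any Stiefel point (see also [17]). For $\mu\le1/(8N)$,

$$\operatorname{dist}_{t+1}^2\le\|\Delta-\mu g\|^2\le\Big(1-\frac{\mu\lambda}{4\kappa^2}\Big)\rho^2 .$$

The next iterate remains in the neighborhood, and induction completes the proof. ∎

## Appendix E: Proof of Theorem 5

Lemma 4 and Appendix D hold over $\mathbb C$ with the conventions of Section 3.3 and with skew-Hermitian $\Omega_i$. It remains to prove (5).

Put $\delta=(12r\kappa^2)^{-2}$ and $M=\|\mathcal X^\star\|_F^2$, so that $\underline\sigma^2\le M\le r\kappa^2\underline\sigma^2$. Let $\mathcal Y=\mathcal D_\star\xi$ with $\xi$ horizontal, scaled so that $\|\mathcal Y\|_F=\underline\sigma$. By (6), the numbers

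$$a=\sum_{i<N}\|\xi_i\|_F^2,\qquad b=\|\xi_N\|_F^2/\underline\sigma^2$$

satisfy $a+b\le1$. Consider the polynomial curve

$$\mathcal X(z)=[X_1^\star+z\xi_1,\dots,X_N^\star+z\xi_N]=\sum_{n=0}^Nz^n\mathcal C_n,\qquad\mathcal C_0=\mathcal X^\star,\quad\mathcal C_1=\mathcal Y .$$

It has rank at most $r$ for every $z\in\mathbb C$. Horizontality gives the spectral norm bound $\|L(X_i^\star+z\xi_i)\|^2\le1+|z|^2\|\xi_i\|_F^2$ for $i<N$. Averaging over $|z|=1$, we obtain

$$\sum_n\|\mathcal C_n\|_F^2\le e^a(M+b\underline\sigma^2)\le eM,\qquad\sum_n\|\mathcal A\mathcal C_n\|_2^2\le(1+\delta)eM\le3M .$$

Now average the lower RIP inequality over the circle $|z|^2=t$, where $0<t\le1$. This gives

$$(1-\delta)(M+t\underline\sigma^2)\le\sum_nt^n\|\mathcal A\mathcal C_n\|_2^2\le(1+\delta)M+t\|\mathcal A\mathcal Y\|_2^2+3Mt^2 .$$

Taking $t=\sqrt\delta$ yields

$$\|\mathcal A\mathcal Y\|_2^2\ge(1-\delta)\underline\sigma^2-5\sqrt\delta\,M\ge\Big(1-\frac1{144}-\frac5{12}\Big)\underline\sigma^2\ge\frac12\|\mathcal Y\|_F^2 .\qquad∎$$

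## References

[1] Z. Qin, M. B. Wakin, and Z. Zhu. A scalable factorization approach for high-order structured tensor recovery. arXiv:2506.16032, 2025.

[2] Z. Qin, M. B. Wakin, and Z. Zhu. Guaranteed nonconvex factorization approach for tensor train recovery. *J. Mach. Learn. Res.*, 25, 2024.

[3] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 33, 2011.

[4] S. Holtz, T. Rohwedder, and R. Schneider. On manifolds of tensors of fixed TT-rank. *Numer. Math.*, 120, 2012.

[5] H. Rauhut, R. Schneider, and Ž. Stojanac. Low rank tensor recovery via iterative hard thresholding. *Linear Algebra Appl.*, 523, 2017.

[6] S. Budzinskiy and N. Zamarashkin. Tensor train completion: local recovery guarantees via Riemannian optimization. arXiv:2110.03975, 2021.

[7] Y. Zhou and F. Zhang. Guaranteed low-rank tensor recovery from modewise measurements via normalized block-weighted Riemannian gradient descent. arXiv:2609.24679, 2026.

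[8] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.*, 52, 2010.

[9] T. T. Cai and A. Zhang. Sharp RIP bound for sparse signal and low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 35, 2013.

[10] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 60, 2014.

[11] R. Zhang and S. Li. A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$. *IEEE Trans. Inf. Theory*, 64, 2018.

[12] R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

[13] C. M. Caves, C. A. Fuchs, and P. Rungta. Entanglement of formation of an arbitrary state of two rebits. *Found. Phys. Lett.*, 14, 2001.

[14] F. Verstraete, J. Dehaene, and B. De Moor. Local filtering operations on two qubits. *Phys. Rev. A*, 64, 2001.

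[15] B. M. Terhal and P. Horodecki. Schmidt number for density matrices. *Phys. Rev. A*, 61, 2000.

[16] D. Pérez-García, F. Verstraete, M. M. Wolf, and J. I. Cirac. Matrix product state representations. *Quantum Inf. Comput.*, 7, 2007.

[17] X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So. Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods. *SIAM J. Optim.*, 31, 2021.
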